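# A Nested-Ball Proof of Finite Termination for a Chebyshev Center Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that the algorithm of Botkin and Turova-Botkina, run in exact arithmetic from any point of the convex hull of a finite set in $\mathbb R^n$, finds the Chebyshev center of the set in finitely many iterations. No general position is assumed. The proof shows that the balls centered at the iterates and touching the convex hulls of their farthest points are strictly nested. The recursive version of the algorithm and the monotonicity of both versions are also covered.

**Key Words.** Chebyshev center, Smallest enclosing ball, Finite termination.

**AMS Classification.** Primary 90C20, Secondary 52A.

## Introduction

The center of the smallest ball containing a given set is needed in control, facility location and computational geometry. Botkin and Turova-Botkina [1] compute it for a finite set by repeated projections onto convex hulls. Their proof of finiteness uses two propositions and six lemmas to show that the Chebyshev radius of a certain subset increases at each iteration. An increasing radius also gives finiteness of the dual method of [3], while the primal method of [4] uses a version of Bland's rule against cycling (see also [5] for a finite method of steepest descent type).

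This note proves the theorems of [1] from one lemma and the triangle inequality, without radii of subsets. The algorithms and the theorems are those of [1]. The contribution is the proof, in particular its use of nested balls, which to my knowledge is new for this algorithm.

## 1. The Problem. Optimality Conditions

Fix a set $Z\subset\mathbb R^n$ of $m\ge1$ points. The norm is Euclidean, and co denotes the convex hull. Put

$$d(x)=\max_{z\in Z}\|x-z\|,\qquad E(x)=\{z\in Z:\ \|x-z\|=d(x)\}.$$

A *Chebyshev center* of $Z$ is a minimizer of $d$ over $\mathbb R^n$. Only the easy half of the classical optimality criterion is needed.

**Theorem 1.** *If $x\in\operatorname{co}E(x)$, then $x$ is the unique Chebyshev center of $Z$.*

**Proof.** Let $u\ne x$. The affine function $z\mapsto\langle u-x,z-x\rangle$ vanishes at $x\in\operatorname{co}E(x)$, so it is nonpositive at some $z\in E(x)$. For this $z$,

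$$d^2(u)\ge\|u-z\|^2\ge\|u-x\|^2+\|x-z\|^2>d^2(x).\qquad\square$$

We also use the standard criterion for a projection. A point $y$ of a compact convex set $C$ is the point of $C$ nearest to $x$ if and only if

$$\langle y-x,z-y\rangle\ge0\quad\text{for all }z\in C.\tag{1}$$

This follows by expanding $\|y+\lambda(z-y)-x\|^2$ for $\lambda\in[0,1]$.

## 2. The Idea of the Proof

The algorithm moves the current point $x$ toward its projection $y$ onto $\operatorname{co}E(x)$, until a new point of $Z$ becomes farthest. It is enough to show that no set $E(x)$ occurs twice. The usual way, followed in [1] and in Wolfe's nearest point method [6], is to find a strictly monotone quantity that depends only on the current subset. The obvious quantities $d(x)$ and $\|x-y\|$ do not qualify, since they depend on $x$ as well.

Consider instead the ball with center $x$ and radius $\|x-y\|$. It touches $\operatorname{co}E(x)$ at $y$. As the center slides toward $y$, the ball through $y$ shrinks inside itself. When a new farthest point appears, the new hull cuts into the ball, so the ball must shrink further to touch it. It has now lost contact with the old hull, and since it only shrinks, it never regains contact. Hence the old hull cannot return.

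A continuous relative of this shrinking is the decay of the least-norm subgradient along a convex gradient flow [2]. That result is not used here.

## 3. The Algorithms

For $x\in\mathbb R^n$ and its projection $y$ onto $\operatorname{co}E(x)$, define

$$\alpha(x,y)=\min\left\{\frac{\|z-x\|^2-d^2(x)}{2\langle y-x,z-y\rangle}:\ z\in Z\setminus E(x),\ \langle y-x,z-y\rangle<0\right\},\tag{2}$$

with $\min\emptyset=+\infty$. All numerators and denominators in (2) are negative, so $\alpha(x,y)>0$. The two algorithms of [1] are as follows, with all operations exact.

**Algorithm 1**

*Step 0.* Take any $x_0\in\operatorname{co}Z$. Repeat Steps 1–4 for $k=0,1,\dots$

*Step 1.* Return $x_k$ if $E(x_k)=Z$.

*Step 2.* Let $y_k$ be the projection of $x_k$ onto $\operatorname{co}E(x_k)$. Return $x_k$ if $y_k=x_k$.

*Step 3.* Put $\alpha_k=\alpha(x_k,y_k)$. Return $y_k$ if $\alpha_k\ge1$.

*Step 4.* Put $x_{k+1}=x_k+\alpha_k(y_k-x_k)$.

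**Algorithm 2** differs only in Step 2, where $y_k$ is the output of Algorithm 2 applied to the set $E(x_k)$.

## 4. An Auxiliary Lemma

The facts in the following lemma are established in [1], where the last one is inequality (14). Here they are read off from one identity by the usual complementary slackness argument.

**Lemma.** *Let $x\in\mathbb R^n$, let $y$ be its projection onto $\operatorname{co}E(x)$, and put*

$$t=\min\{\alpha(x,y),1\},\qquad u=x+t(y-x).$$

*Then $y\in\operatorname{co}E(u)$ and*

$$d^2(u)=d^2(x)-t(2-t)\|y-x\|^2.\tag{3}$$

*If $t<1$, then $\operatorname{dist}(u,\operatorname{co}E(u))<\|u-y\|$.*

**Proof.** For $z\in Z$, expanding the square gives

$$\|u-z\|^2=d^2(x)-t(2-t)\|y-x\|^2-s(z),\tag{4}$$

where

$$s(z)=d^2(x)-\|z-x\|^2+2t\langle y-x,z-y\rangle.$$

We have $s(z)\ge0$. This is clear if the inner product is nonnegative. If it is negative, then $z\notin E(x)$ by (1), so $z$ takes part in (2), and $t\le\alpha(x,y)$ gives the claim.

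Write $y=\sum_i\lambda_iz_i$ with $z_i\in E(x)$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Then

$$\sum_i\lambda_is(z_i)=2t\langle y-x,y-y\rangle=0,$$

so every $s(z_i)$ is zero. Thus (4) gives (3) and shows that $E(u)=\{z\in Z:s(z)=0\}$. This set contains all the $z_i$, whence $y\in\operatorname{co}E(u)$.

If $t<1$, let $z$ attain the minimum in (2). Then $s(z)=0$, so $z\in E(u)$, and

$$\langle y-u,z-y\rangle=(1-t)\langle y-x,z-y\rangle<0.$$

By (1), $y$ is not the point of $\operatorname{co}E(u)$ nearest to $u$. $\square$

## 5. Finiteness and Monotonicity

**Theorem 2.** *For every nonempty finite $Z\subset\mathbb R^n$ and every $x_0\in\operatorname{co}Z$, Algorithm 1 stops after finitely many iterations and returns the Chebyshev center of $Z$.*

**Proof.** Let $C_k=\operatorname{co}E(x_k)$, and let $B_k$ be the closed ball with center $x_k$ and radius $\delta_k=\operatorname{dist}(x_k,C_k)$. Then $C_k$ meets $B_k$ but not its interior.

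If iteration $k$ reaches Step 4, then $x_{k+1}$ lies on the segment $[x_k,y_k]$, and the Lemma gives

$$\delta_{k+1}<\|x_{k+1}-y_k\|=\delta_k-\|x_{k+1}-x_k\|.\tag{5}$$

By the triangle inequality, $B_{k+1}\subset\operatorname{int}B_k$. Hence for $l>k$ the set $C_l$ meets $\operatorname{int}B_k$, whereas $C_k$ does not. The subsets $E(x_k)$ of $Z$ are therefore pairwise distinct, and the algorithm stops.

The returned point $x_*$ satisfies $x_*\in\operatorname{co}E(x_*)$. At Step 1 this holds because all iterates stay in $\operatorname{co}Z$. At Step 2 it holds because $x_k=y_k$. At Step 3 it is the Lemma with $t=1$. Theorem 1 completes the proof. $\square$

**Theorem 3.** *The same holds for Algorithm 2, for any choice of initial points in Step 0 of its recursive calls. From a given $x_0$, the two algorithms produce the same iterates.*

**Proof.** Use induction on $m$. For $m=1$ both algorithms stop at Step 1. In general, Step 2 is reached only when $Z'=E(x_k)$ is a proper subset of $Z$. By induction, the recursive call then ends and returns the Chebyshev center of $Z'$.

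Let $y$ be the projection of $x_k$ onto $\operatorname{co}Z'$. Apply the Lemma to $x_k$ with $Z'$ in place of $Z$. All points of $Z'$ are farthest from $x_k$, so the set in (2) is empty, $t=1$ and $u=y$. By the Lemma and Theorem 1, $y$ is the unique Chebyshev center of $Z'$. Both algorithms thus choose the same $y_k$, and Theorem 2 applies. $\square$

**Theorem 4.** *In both algorithms, $d(x_{k+1})<d(x_k)$ whenever Step 4 is performed.*

**Proof.** Apply (3) with $t=\alpha_k\in(0,1)$ and $y_k\ne x_k$. $\square$

## 6. A Numerical Example

For $Z=\{(0,5),(-4,-3),(4,-3)\}$ and $x_0=(8/3,-3)$, Algorithm 1 runs as follows.

| $k$ | $x_k$ | $E(x_k)$ | $y_k$ | $\alpha_k$ | $\delta_k$ |
|---|---|---|---|---|---|
| 0 | $(8/3,-3)$ | $\{(0,5)\}$ | $(0,5)$ | $1/4$ | $8\sqrt{10}/3$ |
| 1 | $(2,-1)$ | $\{(0,5),(-4,-3)\}$ | $(-2,1)$ | $1/2$ | $2\sqrt5$ |
| 2 | $(0,0)$ | $Z$ | – | – | $0$ |

The two instances of (5) are $2\sqrt5<2\sqrt{10}$ and $0<\sqrt5$. The last ball consists of the Chebyshev center alone.
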